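\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{The Optimal Positive Dilation of a John Triangle is $\sqrt5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the optimal positive dilation factor in John's theorem for simplices in the plane. Every compact planar set not contained in a line is covered by a translate of $\sqrt5\,T$ for some triangle $T$ with vertices in the set. The vertex set of a regular pentagon needs the factor $\sqrt5$, and a smaller factor works whenever the convex hull is not an affinely regular pentagon. It follows that every planar convex body has Banach--Mazur distance less than $\sqrt5$ from the triangle, which improves the bound $9/4$ from 1992. For convex bodies sufficiently close to the regular pentagon we also prove the conjectured optimal bound $1+\sqrt5/2$.
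\end{abstract}

\section{Introduction}
A John simplex of a compact set $X\subset\mathbb R^d$ is a simplex $T$ with vertices in $X$ such that a translate of a moderate dilate of $T$ covers $X$. \cite{leme} used such simplices to reconstruct linear functions from costly approximate queries. They observed that the negative factor $-d$ always suffices and asked what happens for positive factors. In particular, they asked whether the factor $2$ suffices in the plane.

\cite{lu} showed that it does not, and that a maximum volume simplex works with the factor $d+2$. This upper bound also appears in \cite{lassak11}. In the plane more was known from the study of convex polygons: \cite{fmrwy} proved that a maximum area triangle works with the factor $9/4$, and that the solid regular pentagon needs $1+\sqrt5/2$. To our knowledge the bound $9/4$ has not been improved since, even for convex sets.

We settle the planar problem for compact sets. The optimal factor is $\sqrt5$, and the convex hull of every extremal set is an affine image of the regular pentagon. A maximum area triangle cannot give this result. When it fails, we pass to a maximum area \emph{pentagon} and show that one of ten triangles built from it succeeds.

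For convex bodies the optimal factor is the largest Banach--Mazur distance to the triangle, which is conjectured to be $1+\sqrt5/2$. Our theorem puts it strictly below $\sqrt5$. We also prove the conjecture in a neighborhood of the regular pentagon. We do not prove it for all convex bodies.

\section{Background}
The model for these questions is the theorem of \cite{john}, which places a convex body in $\mathbb R^d$ between two homothetic ellipsoids of ratio $d$. See \cite{survey} for a recent survey that includes the comparison with simplices.

Throughout, $X\subset\mathbb R^2$ is compact and not contained in a line. We write $|T|$ for area and $[u,v,w]$ for the signed area of the triangle $uvw$, which is affine in each argument. We put $t_\pm=\max(\pm t,0)$ and
$$\varphi=\frac{\sqrt5+1}{2},\qquad g=\frac1\varphi=0.61803\ldots,\qquad\text{so that}\quad g+g^2=1,\quad 1+2g=\sqrt5 .$$

\begin{defn}
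For a non-degenerate triangle $T$ with vertices in $X$, let $\lambda(T)$ be the least $\lambda>0$ such that a translate of $\lambda T$ contains $X$. Let $\lambda^*(X)$ be the infimum of $\lambda(T)$ over these triangles.
\end{defn}

For a convex body $K$, the number $\lambda^*(K)$ is its Banach--Mazur distance to the triangle. As in \cite{fmrwy}, we compute dilation factors through areas.

\begin{prop}\label{formula}
If $T$ has vertices $v_1,v_2,v_3$ in counterclockwise order and $v_4=v_1$, then
$$\lambda(T)\,|T|=|T|+\sum_{k=1}^3\max_{u\in X}\,[v_k,u,v_{k+1}].$$
\end{prop}

\begin{proof}
A positive homothet of $T$ is the set on which the three barycentric coordinates are at least $-a_1,-a_2,-a_3$, and its ratio is $1+a_1+a_2+a_3$. The barycentric coordinate vanishing at $v_k$ and $v_{k+1}$ is $-[v_k,u,v_{k+1}]/|T|$.
\end{proof}

The closest earlier result is the following.

\begin{thm}[\cite{fmrwy}]
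A maximum area triangle $T$ satisfies $\lambda(T)\le 9/4$. If $K$ is the solid regular pentagon, then $\lambda^*(K)=1+\sqrt5/2$.
\end{thm}

It is also known that a convex pentagon has at most $\sqrt5$ times the area of its largest triangle; see \cite{hosono}. This corresponds to the five-point case of our theorem. Two questions remain. The first is the quantitative form of the planar question of \cite{leme}, and the second goes back to \cite{fmrwy} and \cite{lassak92}.

\textbf{Question 1:}
What is the supremum of $\lambda^*(X)$ over compact sets $X\subset\mathbb R^2$?

\textbf{Question 2:}
Does the regular pentagon maximize $\lambda^*$ among planar convex bodies?

Sections \ref{upper} and \ref{lower} answer Question 1. Section \ref{convex} answers the local version of Question 2.

\section{$\sqrt5$ upper bound}\label{upper}
We first illustrate why the maximum area triangle is not enough. Let $X$ consist of the vertices of a triangle $T$ and the points with barycentric coordinates
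$$\left(-\tfrac1{12},\tfrac56,\tfrac14\right),\qquad \left(\tfrac23,-\tfrac23,1\right),\qquad \left(\tfrac12,1,-\tfrac12\right).$$
All minors of the matrix with these rows lie in $[-1,1]$, so $T$ has maximum area. However, $\lambda(T)=1+\frac1{12}+\frac23+\frac12=\frac94$. After moving the three points slightly towards the centroid, $T$ is the only maximum area triangle and still has $\lambda(T)>\sqrt5$.

This hexagon is a pentagon with a thin cap on one side. We show that every bad set contains a large pentagon, and then study the caps on its sides. A cap hurts the triangle based on that side, but it helps the triangle with a vertex at the top of the cap. With suitable weights the gains exceed the losses.

\begin{thm}\label{main}
For every compact set $X\subset\mathbb R^2$ not contained in a line, there is a triangle $T$ with vertices in $X$ such that $\lambda(T)\le\sqrt5$. If the convex hull of $X$ is not an affinely regular pentagon, there is one with $\lambda(T)<\sqrt5$.
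\end{thm}

\begin{lem}\label{large}
If a maximum area triangle $T$ satisfies $\lambda(T)\ge\sqrt5$, then some five points of $X$ have a convex hull of area at least $2.09\,|T|$.
\end{lem}

\begin{proof}
Let $T=ABC$ have area $1$ and use barycentric coordinates, so that areas are absolute values of determinants. By maximality, all coordinates of points of $X$ lie in $[-1,1]$. Let $-a,-b,-c$ be their minima, labelled so that $0\le a\le c\le b$. They are attained at points
$$P=(-a,\,1-w,\,a+w),\qquad Q=(q,\,-b,\,q'),\qquad R=(c+v,\,1-v,\,-c),$$
where $0\le w\le1-a$, $0\le v\le 1-c$, $q+q'=1+b$ and $q,q'\ge b$. Proposition \ref{formula} gives $a+b+c\ge 2g$.

The triangles $ABC$, $ARB$, $CQA$ do not overlap and have total area $1+b+c\ge\sqrt5-a$. So we may assume $a>0.146$. Put
$$W=\max(v,w),\quad V=\min(v,w),\quad t=b-g,\quad c_0=2g-a-b\le c,$$
and $E=cw+av+vw$. Then $W\le1-a$ and $E\le cW+V(a+W)$.

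The triangles $ARC$, $RPC$, $CQA$ do not overlap either: the line $RC$ separates the first two, and $AC$ separates them from the third. Their areas are $1-v$, $(c+v)(1-w)+a(1-v)$ and $b$, with sum
\begin{equation}\label{second}
1+a+b+c-E\ \ge\ \sqrt5-\big(c_0W+V(a+W)\big).
\end{equation}
We show that the last bracket is at most $0.14$.

Since $PQR$ has area at most $1$, and $qw+q'v\ge bW+V$, we have
\begin{align}
1&\ge(1+b)(a+c)+qw+q'v-E\notag\\
&\ge(1+b)(a+c)+W(b-c)+V(1-a-W).\label{pqr}
\end{align}
The three terms in \eqref{pqr} are nonnegative, and their sum is nondecreasing in $c$. Replace $c$ by $c_0$. As $(1+b)(a+c_0)=1-t-t^2$ and $b-c_0=2t+a\ge0$, we get
\begin{equation}\label{budget}
0\le W(2t+a)+V(1-a-W)\le t(1+t).
\end{equation}
Hence $0\le t\le1-g=g^2$. Now \eqref{pqr} also gives $2a\le1/(1+g)$, so $a<0.31$.

The triangles $CQR$ and $APQ$ have areas $bc+q-(q-b)v$ and $ab+q'-(q'-b)w$. Their sum is at most $2$, so $b(1+a+c)\le1+(1-b)W$. Replacing $c$ by $c_0$ gives
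$$t(1-t)\le(g^2-t)W .$$
If $t\ge0.1$, this and \eqref{budget} imply $(1-t)(2t+0.146)\le(g^2-t)(1+t)$. On $[0.1,g^2]$ the left side increases from $0.3114$ and the right side decreases from a value below $0.3102$. Thus $t<0.1$.

By \eqref{budget} we now have $W\le0.11/(0.2+a)$. The convex function $a+0.11/(0.2+a)$ is below $0.53$ at $a=0.146$ and at $a=0.31$, so $a+W<0.53$. Also $c_0(1+t)\le(0.473-t)(1+t)\le0.473$ and $t/(2t+a)\le0.29$. Using \eqref{budget} once more,
\begin{align*}
c_0W+V(a+W)&\le t(1+t)\max\left\{\frac{c_0}{2t+a},\frac{a+W}{1-a-W}\right\}\\
&\le\max\left\{0.473\cdot0.29,\ 0.11\cdot\frac{0.53}{0.47}\right\}<0.14 .
\end{align*}
So the area in \eqref{second} exceeds $2.09$.
\end{proof}

We next fix notation that is also used in Section \ref{convex}. Choose five points of $X$ whose convex hull $\Pi$ has maximum area, and suppose that all five are vertices of $\Pi$. Label them $p_0,\dots,p_4$ counterclockwise, with indices modulo $5$, and scale so that $|\Pi|=\sqrt5$. Define
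\begin{align*}
e_i&=[p_{i-1},p_i,p_{i+1}]=g+x_i,\\
\Delta_i&=[p_i,p_{i+2},p_{i+3}]=\sqrt5-e_{i-1}-e_{i+1}=1+y_i .
\end{align*}
All $x_i$ and $y_i$ vanish for the regular pentagon. Conversely, if they vanish, then $p_1$ and $p_4$ have barycentric coordinates $(g,1,-g)$ and $(g,-g,1)$ with respect to $p_0p_2p_3$, so $\Pi$ is affinely regular.

The Pl\"ucker relation for the four vectors $p_j-p_0$ reads $\Delta_2\Delta_3=e_1e_4+e_0\Delta_0$. It expands to $5-\sqrt5\sum e_i+\sum e_ie_{i+1}=0$, which is the pentagon formula of M\"obius and Gauss; see \cite{svrtan}. In our variables,
\begin{equation}\label{gauss}
y_i=-(x_{i-1}+x_{i+1}),\qquad \sum_i x_i=\sum_i x_ix_{i+1}.
\end{equation}
Replacing $p_i$ by another point cannot increase the area of $\Pi$, so
\begin{equation}\label{support}
[p_{i-1},u,p_{i+1}]\le e_i\qquad\text{for all }u\in X .
\end{equation}
We measure the cap on the side opposite to $p_i$ by
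$$h_i=\max_{u\in X}\,[p_{i+2},u,p_{i+3}]\ge0,\qquad \alpha_i=h_i/\sqrt5 .$$
For the side $p_2p_3$ we use the affine functions
\begin{equation}\label{coords}
H(u)=[p_2,u,p_3],\qquad \beta(u)=\frac{[p_1,u,p_3]}{e_2},\qquad\beta'(u)=\frac{[p_2,u,p_4]}{e_3}.
\end{equation}

\begin{lem}\label{caps}
Suppose that $\lambda^*(X)\ge\sqrt5$ and that all $x_i<g$. Then for every $i$,
\begin{align}
\alpha_i&\ge(y_i)_+,\label{one}\\
\frac{\varphi+x_i}{g-x_i}\,\alpha_i&\le(\alpha_{i-1}-y_{i-1})+(\alpha_{i+1}-y_{i+1})+\frac{(y_{i-1}y_{i+1})_+}{g-x_i}.\label{two}
\end{align}
\end{lem}

\begin{proof}
We take $i=0$. For $T=p_0p_2p_3$, Proposition \ref{formula} and \eqref{support} give
\begin{equation}\label{first}
\lambda(T)\Delta_0=\Delta_0+e_1+h_0+e_4=\sqrt5+h_0 .
\end{equation}
Since $\lambda(T)\ge\sqrt5$, this proves \eqref{one}.

Put $U=\sqrt5-e_0=\Delta_1+e_2=\Delta_4+e_3$, and let $\mu=U/(e_2e_3)$ and $\nu=\Delta_1\Delta_4/(e_2e_3)$. At $p_1,p_2,p_3$ the triple $(\beta,\beta',H)$ takes the values $(0,-\Delta_4/e_3,-e_2)$, $(1,0,0)$, $(0,1,0)$. Checking at these three points proves the affine identities
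\begin{equation}\label{affine}
1=\beta+\beta'-\mu H,\qquad [p_1,\,\cdot\,,p_4]=\Delta_4\beta+\Delta_1\beta'-\nu H .
\end{equation}
Choose $m\in X$ with $H(m)=h_0$, and from now on evaluate $\beta,\beta'$ at $m$. By \eqref{support} both are at most $1$, so \eqref{affine} gives
$$0\le\mu h_0\le\beta,\beta'\le1 .$$
In particular $\nu h_0\le\beta\Delta_1\Delta_4/U$, and $\Delta_1<U$ shows that $[p_1,m,p_4]>0$.

We estimate the dilation of $T'=p_1mp_4$. We have $m=-(h_0/e_2)p_1+\beta p_2+\gamma p_3$, where $\gamma=[p_1,p_2,m]/e_2=1-\beta+h_0/e_2\ge0$. Hence for $u\in X$,
$$[p_1,u,m]=\beta\,[p_1,u,p_2]+\gamma\,[p_1,u,p_3]\le\beta h_4+[p_1,p_2,m].$$
In the same way $[m,u,p_4]\le\beta'h_1+[m,p_3,p_4]$, while $[p_4,u,p_1]\le e_0$. The sum $|T'|+e_0+[p_1,p_2,m]+[m,p_3,p_4]$ is the signed area of the hexagon $p_0p_1p_2mp_3p_4$, namely $\sqrt5+h_0$. So Proposition \ref{formula} yields
\begin{equation}\label{hex}
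\sqrt5\,|T'|\le\lambda(T')|T'|\le\sqrt5+h_0+\beta h_4+\beta'h_1 .
\end{equation}

On the other hand, \eqref{affine} gives $|T'|-1=\beta y_4+\beta'y_1+(\mu-\nu)h_0$. We have $U-1=g-x_0>0$ and
$$(U-1)(U-\Delta_1\Delta_4)=(U-\Delta_1)(U-\Delta_4)-Uy_1y_4 .$$
Dividing by $e_2e_3$ gives $(g-x_0)(\mu-\nu)=1-\mu y_1y_4$. As $0\le\mu h_0\le1$, we obtain
$$|T'|-1\ge\beta y_4+\beta'y_1+\frac{h_0-(y_1y_4)_+}{g-x_0}.$$
Combining this with \eqref{hex} and using $\sqrt5-g=\varphi$, we get
$$\frac{\varphi+x_0}{g-x_0}\,\alpha_0\le\beta(\alpha_4-y_4)+\beta'(\alpha_1-y_1)+\frac{(y_1y_4)_+}{g-x_0}.$$
By \eqref{one} we may replace $\beta$ and $\beta'$ by $1$.
\end{proof}

What remains is a statement about real numbers.

\begin{lem}\label{algebra}
Let $x_i,y_i,\alpha_i$, with indices modulo $5$, satisfy \eqref{gauss}, \eqref{one} and \eqref{two}. If all $x_i\le0.46$ and all $y_i\le0.07$, then all $x_i,y_i,\alpha_i$ are zero.
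\end{lem}

\begin{proof}
Let $s=\sum x_i$ and $Z_\pm=\sum(y_{i-1}y_{i+1})_\pm$. From \eqref{gauss},
\begin{equation}\label{ids}
\sum y_i=\sum x_iy_i=-2s,\qquad x_i=s+y_{i-2}+y_{i+2},\qquad Z_+-Z_-=s^2-s .
\end{equation}
The last identity follows by multiplying the middle one by $y_i$ and summing.

We first narrow the range of the $x_i$. Let $\xi=\max x_i$. Since $0.07-y_i\ge0$,
$$2.07\,s=\sum x_i(0.07-y_i)\le\xi\,(0.35+2s),$$
and $0.35+2s\ge0$. With $\xi\le0.46$ this gives $s\le0.14$. With the bound $\xi\le s+0.14$ from \eqref{ids}, it gives $s(0.72-s)\le0.0245$. Together these force $s<0.036$. Hence $x_i\le0.176$, and $x_i=-y_{i+1}-x_{i+2}\ge-0.246$.

For $x\in[-0.246,0.176]$ we have
$$(\varphi+x)\left(1-\tfrac94x\right)\ge2.44\,(g-x),\qquad 0<1-\tfrac94x\le1.8\,(g-x).$$
By concavity and linearity it suffices to check these at the two endpoints. Multiply \eqref{two} by $1-\frac94x_i$ and sum over $i$. The weights of the two neighbors of $i$ add up to $2+\frac94y_i$, so
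$$2.44\sum\alpha_i\le\sum\left(2+\tfrac94y_i\right)(\alpha_i-y_i)+1.8\,Z_+ .$$
As $2+\frac94y_i<2.16$, we arrive at
\begin{equation}\label{master}
0.28\sum\alpha_i\le4s-\tfrac94\sum y_i^2+1.8\,Z_+ .
\end{equation}

\textbf{Case 1: $s\le0$}

Since $Z_+\le\sum y_i^2$, the right side of \eqref{master} is at most $0$.

\textbf{Case 2: $s>0$}

The adjacency matrix $J$ of the $5$-cycle has eigenvalues $2$, $g$ and $-\varphi$, so $J^2-gJ$ is positive semidefinite. Hence $\sum y_i^2=|Jx|^2\ge g\langle x,Jx\rangle=2gs$. As $4-\frac92g<1.8\cdot0.68$, the right side of \eqref{master} is at most $1.8\,(0.68s+Z_+)$. Moreover,
$$Z_-=\sum(y_i)_-\big((y_{i-2})_++(y_{i+2})_+\big)\le0.14\sum(y_i)_-=0.14\Big(2s+\sum(y_i)_+\Big).$$
By \eqref{ids} and \eqref{one}, this gives $(0.72-s)s+Z_+\le0.14\sum\alpha_i$. Since $0.72-s>0.68$, the right side of \eqref{master} is at most $0.252\sum\alpha_i$.

In both cases all $\alpha_i$ vanish, so $y_i\le0$ by \eqref{one}. By \eqref{ids} we have $\sum(1-x_i)y_i=0$, with positive coefficients $1-x_i$. Thus all $y_i$ vanish, and then so do $s$ and all $x_i$.
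\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\lambda(T)\ge\sqrt5$ for all triangles $T$, and let $\tau$ be the maximum area of a triangle. By Lemma \ref{large} we have $|\Pi|\ge2.09\,\tau$. The convex hull of four points has area at most $2\tau$, so $\Pi$ has five vertices. After scaling, $\tau\le\sqrt5/2.09<1.07$. Hence $y_i\le0.07$ and $x_i\le1.07-g<0.46$.

Lemmas \ref{caps} and \ref{algebra} show that all $h_i,x_i,y_i$ vanish. So $\Pi$ is the convex hull of $X$ and is affinely regular. By \eqref{first}, the triangle $p_0p_2p_3$ has dilation exactly $\sqrt5$.
\end{proof}

\section{$\sqrt5$ lower bound}\label{lower}
The matching example is elementary.

\begin{thm}
If $X$ is the vertex set of a regular pentagon, then $\lambda^*(X)=\sqrt5$. Hence the answer to Question 1 is $\sqrt5$.
\end{thm}

\begin{proof}
We have $e_i=g$ and $\Delta_i=1$. Up to symmetry there are two triangles, and Proposition \ref{formula} gives
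$$\lambda(p_0p_2p_3)=1+2g=\sqrt5,\qquad \lambda(p_4p_0p_1)=\frac{g+1}{g}=\varphi^2>\sqrt5 .$$
\end{proof}

\section{Convex bodies}\label{convex}
In a convex body two vertices of $p_0p_2p_3$ can slide along the boundary, which lowers the factor for the regular pentagon to
$$\Lambda=1+\frac{\sqrt5}2=\frac{\varphi^3}{2}.$$
We show that no nearby body needs more. We again average over five triangles attached to a maximum area pentagon. Caps lower the average to first order, and deformations of the pentagon lower it to second order.

\begin{thm}\label{local}
Fix a regular pentagon $P_5$. There is $\varepsilon>0$ such that every convex body $K$ within Hausdorff distance $\varepsilon$ of $P_5$ satisfies $\lambda^*(K)\le\Lambda$. The inequality is strict unless $K$ is an affinely regular pentagon.
\end{thm}

\begin{proof}
We write $o(1)$ for quantities tending to $0$ with $\varepsilon$. Any limit of maximum area pentagons $\Pi$ of such bodies lies in $P_5$ and has the same area, so $\Pi$ tends to $P_5$. We use the notation of Section \ref{upper} with $X=K$. Thus $x_i=o(1)$.

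The functions $\theta=\beta-\beta'$ and $H$ from \eqref{coords} are affine coordinates in which $p_2=(1,0)$ and $p_3=(-1,0)$. Let $n_0=(0,r_0)$ be the highest point of $K$ on the line $\theta=0$. This line meets the interior of $K$, so a supporting line $\ell_0$ at $n_0$ gives an inequality $H\le r_0+\sigma_0\theta$ on $K$. Evaluating at $p_2$ and $p_3$ shows that $|\sigma_0|\le r_0$. Define $n_i,r_i,\ell_i,\sigma_i$ by shifting indices. All $r_i$ are $o(1)$.

Put $\eta=g^2e_0$ and $q=p_2+(2\eta/e_2)(n_4-p_2)$. Let $q'$ be the point of the line $p_3n_1$ for which $qq'$ is parallel to $\ell_0$. Since $0<2g^2<1$, for small $\varepsilon$ these points lie on the segments $p_2n_4$ and $p_3n_1$. So $T=p_0qq'$ is contained in $K$.

Let $z$ be the intersection of $\ell_3$ with the line through $p_1$ parallel to $p_0p_2$. Both lines support $K$, the second by \eqref{support}. The direction of $p_0q$ lies strictly between their directions when $K=P_5$, and hence for small $\varepsilon$. Therefore $[p_0,u,q]\le[p_0,z,q]$ on $K$. Define $z'$ in the same way from $\ell_2$ and the line through $p_4$ parallel to $p_0p_3$. By Proposition \ref{formula},
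$$(\lambda(T)-\Lambda)|T|\le\Phi_0:=[p_0,z,q]+[q,n_0,q']+[q',z',p_0]-(\Lambda-1)[p_0,q,q'].$$
Define $\Phi_i$ by shifting indices. It suffices to find $i$ with $\Phi_i\le0$, or with $\Phi_i<0$ for the strict inequality. Each $\Phi_i$ is a smooth function of the vertices of $\Pi$ and of $(r,\sigma)$.

We compute the linear part of $\Phi_0$ in $(r,\sigma)$ at the regular pentagon. There $z=p_1$, $z'=p_4$, the point $n_0$ is the midpoint of $p_2p_3$, and
$$q=g^2p_1+gp_2,\qquad q'=gp_3+g^2p_4,\qquad q'-q=2g(p_3-p_2).$$
So moving $n_0$ contributes $2gr_0$, and moving $z$ and $z'$ contributes $g^2(r_3-\sigma_3)$ and $g^2(r_2+\sigma_2)$. As a function of $q$ alone, $\Phi_0$ equals $[p_1,q,n_0]-\Lambda[p_0,q,q']$ up to a constant. This expression takes the value $g/2-\Lambda$ at $p_1$ and $p_2$, and the value $1+g/2-\Lambda$ at $p_0$. It therefore equals $-[p_1,q,p_2]/g$ up to a constant, and moving $q$ contributes $-2gr_4$. Likewise, moving $q'$ contributes $-2gr_1$.

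In the cyclic sum of these contributions the $\sigma_i$ cancel, and each $r_i$ has coefficient $2g+2g^2-4g=-2g^3$. Since $|\sigma_i|\le r_i$, we get
\begin{equation}\label{linear}
\sum_i e_{i+2}e_{i+3}\Phi_i=\Psi-(2g^5+o(1))\sum_i r_i,
\end{equation}
where $\Psi$ is the value of the left side for the same $\Pi$ and $r=\sigma=0$.

For $r=\sigma=0$ we have $q=p_2+(\eta/e_2)(p_1-p_2)$ and $q'=p_3+(\eta/e_3)(p_4-p_3)$. Then $\Phi_0=\sqrt5-\eta-\Lambda|T|$ and
$$e_2e_3|T|=e_2e_3\Delta_0+\eta\,(e_1e_3+e_2e_4-2e_2e_3)-\eta^2(\sqrt5-e_0-e_2-e_3).$$
The middle term has cyclic sum zero, because $e_0e_1e_3$, $e_0e_2e_4$ and $e_0e_2e_3$ are shifts of each other. Using $\sqrt5-g^3-\Lambda=-g^3/2$ and $\Lambda g^4=g/2$, we see that $\Psi$ is the cyclic sum of
$$(g+x_2)(g+x_3)\Big(\Lambda(x_1+x_4)-g^2x_0-\frac{g^3}2\Big)+\frac g2(g+x_0)^2(g^2-x_0-x_2-x_3).$$
Write $N_k=\sum_i x_ix_{i+k}$. Expanding, and then using $\sum x_i=N_1$ from \eqref{gauss},
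\begin{align*}
\Psi&=\frac{\sqrt5}2\sum x_i+\frac52N_1+\sqrt5\,gN_2-\Big(\frac52-\sqrt5\Big)|x|^2+O(|x|^3)\\
&=\sqrt5\,(\varphi N_1+gN_2)-\Big(\frac52-\sqrt5\Big)|x|^2+O(|x|^3).
\end{align*}
On vectors with coordinate sum zero, the circulant form $\varphi N_1+gN_2$ has eigenvalues $0$ and $-\sqrt5/2$. The constant component of $x$ is $O(|x|^2)$ by \eqref{gauss}. Hence $\Psi\le-|x|^2/4$ for small $\varepsilon$.

So \eqref{linear} is at most $0$, and it is negative unless $x=0$ and $r=0$. In that case $K=\Pi$ is affinely regular.
\end{proof}

\begin{cor}
There is a constant $c<\sqrt5$ such that every planar convex body has Banach--Mazur distance at most $c$ from the triangle.
\end{cor}

\begin{proof}
The affine classes of planar convex bodies form a compact space under the Banach--Mazur distance, so $\lambda^*$ attains its maximum at some $K$. If $K$ is an affinely regular pentagon, then $\lambda^*(K)\le\Lambda<\sqrt5$. Otherwise $\lambda^*(K)<\sqrt5$ by Theorem \ref{main}.
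\end{proof}

\section{Conclusion}
For triangles with vertices in a compact planar set, the optimal positive dilation factor is $\sqrt5$, and only sets whose convex hull is an affinely regular pentagon can need it. This gives the exact answer to the planar problem of \cite{leme} and \cite{lu}. For convex bodies the optimal factor lies in $[1+\sqrt5/2,\sqrt5)$, and the regular pentagon is a strict local maximizer up to affine maps. Whether it is the global maximizer remains open.

\begin{thebibliography}{9}

\bibitem[Fleischer et~al.(1992)]{fmrwy}
R.~Fleischer, K.~Mehlhorn, G.~Rote, E.~Welzl and C.~Yap.
Simultaneous inner and outer approximation of shapes.
\emph{Algorithmica}, 8:365--389, 1992.

\bibitem[Hosono et~al.(2005)]{hosono}
K.~Hosono, F.~Hurtado, M.~Urabe and J.~Urrutia.
On a triangle with the maximum area in a planar point set.
In \emph{Combinatorial Geometry and Graph Theory}, Lecture Notes in Computer Science 3330. Springer, 2005.

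\bibitem[John(1948)]{john}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Courant Anniversary Volume}, pages 187--204. Interscience, 1948.

\bibitem[Lassak(1992)]{lassak92}
M.~Lassak.
Approximation of convex bodies by triangles.
\emph{Proceedings of the American Mathematical Society}, 115:207--210, 1992.

\bibitem[Lassak(2011)]{lassak11}
M.~Lassak.
Approximation of convex bodies by inscribed simplices of maximum volume.
\emph{Beitr\"age zur Algebra und Geometrie}, 52:389--394, 2011.

\bibitem[Lassak and Szarek(2026)]{survey}
M.~Lassak and S.~J. Szarek.
Banach--Mazur distance and related methods of comparing convex bodies.
arXiv:2611.21947, 2026.

\bibitem[Lu(2020)]{lu}
Z.~Lu.
A note on John simplex with positive dilation.
arXiv:2012.03427, 2020.

\bibitem[Paes~Leme and Schneider(2020)]{leme}
R.~Paes~Leme and J.~Schneider.
Costly zero order oracles.
In \emph{Conference on Learning Theory}, 2020.

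\bibitem[Svrtan et~al.(2004)]{svrtan}
D.~Svrtan, D.~Veljan and V.~Volenec.
Geometry of pentagons: from Gauss to Robbins.
arXiv:math/0403503, 2004.

\end{thebibliography}

\end{document}
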